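# The Least Squares Slope in Adaptive Stochastic Approximation When the Regression Function Need Not Be Differentiable at Its Root

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let responses be observed at successively chosen levels $x_n$ according to

$$y_n=M(x_n)+\varepsilon_n\qquad(n=1,2,\ldots).\tag{1.1}$$

The errors are i.i.d. with mean 0 and variance $0<\sigma^2<\infty$, and they are independent of $x_1$. Throughout, $M$ is a Borel function with $M(\theta)=0$ such that

$$\inf_{\delta\le|x-\theta|\le1/\delta}(x-\theta)M(x)>0\quad(0<\delta<1),\qquad \sup_x\frac{|M(x)|}{1+|x|}<\infty.\tag{1.2}$$

Fix $0<b\le B<\infty$. The adaptive scheme of Anbar [1] and of Lai and Robbins [6, 7] is

$$x_{n+1}=x_n-\frac{y_n}{nb_n},\qquad b_n=b\vee(\hat\beta_n\wedge B),\tag{1.3}$$

where

$$\hat\beta_n=S_n^{-1}\sum_1^n(x_i-\bar x_n)y_i,\qquad S_n=\sum_1^n(x_i-\bar x_n)^2.$$

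While $S_n=0$, the *working slope* $b_n$ is a fixed number in $[b,B]$. The *cost* of the design is $C_n=\sum_1^n(x_i-\theta)^2$.

Suppose that $M$ is continuously differentiable near $\theta$ and that $b<\beta=M'(\theta)<B$. Lai and Robbins ([7], Theorem 2) proved that then

$$\hat\beta_n\to\beta\ \text{ a.s.},\qquad \frac{C_n}{\log n}\to\frac{\sigma^2}{\beta^2}\ \text{ a.s.},\qquad n^{1/2}(x_n-\theta)\xrightarrow{\mathfrak L}N(0,\sigma^2/\beta^2).\tag{1.4}$$

The scheme computes a slope whether or not $M$ has one. What does $\hat\beta_n$ estimate when $M'(\theta)$ does not exist, and is it safe to feed it back?

There is reason for doubt. At a kink, a fixed working slope gives logarithmic cost only if it is less than twice the smaller one-sided derivative. A line fitted to levels placed symmetrically about the kink has slope near the average of the two derivatives. This violates the requirement once their ratio exceeds 3.

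We replace differentiability by the assumption

$$0<\underline\beta:=\liminf_{x\to\theta}\frac{M(x)}{x-\theta}\le\limsup_{x\to\theta}\frac{M(x)}{x-\theta}=:\overline\beta<\infty.\tag{1.5}$$

Thus $M$ need not be monotone, or continuous away from $\theta$. Our first result is that the feedback does not destroy the logarithmic order of the cost, however large $B$ and $\overline\beta/\underline\beta$ may be.

**Theorem 1.** *Assume (1.2), (1.5) and $b<2\underline\beta$. Then with probability 1*

$$0<\liminf S_n/\log n\le\limsup C_n/\log n<\infty.$$

Under (1.5) the slope estimate may oscillate forever. If the ratio $\overline\beta/\underline\beta$ is less than 2, the cost formula in (1.4) nevertheless remains true with $\hat\beta_n$ in the place of $\beta$.

**Theorem 2.** *Assume (1.2), (1.5) and $b\le\underline\beta\le\overline\beta\le B$.*

(i) *If $\overline\beta<2\underline\beta$, then with probability 1 all limit points of $\hat\beta_n$ lie in $[\underline\beta,\overline\beta]$, and*

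$$x_n-\theta=O(n^{-1/2}\log\log n),\tag{1.6}$$

$$\hat\beta_n^2C_n\sim\hat\beta_n^2S_n\sim\sigma^2\log n.\tag{1.7}$$

(ii) *For any values $\overline\beta>2\underline\beta>0$ there is such a function $M$ for which (1.6) fails with probability 1.*

At a kink we can identify the limit, with no restriction on the ratio of the slopes. Suppose that

$$M\text{ has left derivative }\beta_1\text{ and right derivative }\beta_2\text{ at }\theta,\qquad0<\beta_1\le\beta_2<\infty.\tag{1.8}$$

The case of a steeper left side follows by reflection. For $0<g<2\beta_1$ put $\tau_j^2=\sigma^2/\{g(2\beta_j-g)\}$. Let $\mu_g$ be the probability law with density

$$\frac{(2/\pi)^{1/2}}{\tau_1+\tau_2}\times\begin{cases}\exp(-u^2/2\tau_1^2),&u<0,\\ \exp(-u^2/2\tau_2^2),&u\ge0.\end{cases}$$

Its second moment is $V(g)=\tau_1^2-\tau_1\tau_2+\tau_2^2$. Let $\lambda$ be the root in $(0,2\beta_1)$, unique by Lemma 7, of

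$$\frac{\beta_1-\lambda}{(2\beta_1-\lambda)^{3/2}}+\frac{\beta_2-\lambda}{(2\beta_2-\lambda)^{3/2}}=0.\tag{1.9}$$

**Theorem 3.** *Assume (1.2), (1.8) and $b\le\lambda\le B$. Then $V(\lambda)=\sigma^2/\lambda^2$, and*

$$\hat\beta_n\to\lambda\ \text{ a.s.},\qquad \frac{C_n}{\log n}\to\frac{\sigma^2}{\lambda^2}\ \text{ a.s.},\qquad n^{1/2}(x_n-\theta)\xrightarrow{\mathfrak L}\mu_\lambda.$$

Taking $\beta_1=\beta_2$ gives (1.4) with differentiability assumed at the single point $\theta$. For a true kink, the next theorem shows that least squares nearly ignores the steeper side, and that it thereby tunes the scheme almost optimally.

**Theorem 4.** *Assume (1.2) and (1.8).*

(i) *We have $\beta_1\le\lambda\le\frac87\beta_1$. The upper bound is attained exactly when $\beta_2=\frac{16}7\beta_1$. For fixed $\beta_1$, $\lambda\to\beta_1$ as $\beta_2\to\infty$.*

(ii) *If $b_n\equiv g$ is held fixed, then $C_n/\log n$ tends a.s. to $V(g)$ when $g<2\beta_1$, and to $\infty$ otherwise. Moreover,*

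$$1\le\frac{V(\lambda)}{\inf_{0<g<2\beta_1}V(g)}\le\frac{361}{352},\tag{1.10}$$

*and the first inequality is strict unless $\beta_1=\beta_2$.*

So at every kink the scheme of Theorem 3 costs asymptotically less than 2.6% more than the best fixed working slope, chosen with knowledge of both derivatives. This comparison is with fixed working slopes only, not with all designs.

Anbar [1] obtained consistency of $\hat\beta_n$ for smooth $M$ when $B<2b$. Lai and Robbins [7] removed that restriction. Their argument uses continuous differentiability to make all chords of $M$ near $\theta$ nearly parallel, a property that we lack. The asymptotic theories of Wei's multivariate scheme [11] and of iterate averaging [10] also assume a derivative at the root. Yu, Banerjee and Ritov [12] handle irregular roots by a different procedure, based on bisection.

Non-normal limits for nonrandom gains go back to Kersting [4], and we do not claim the form of $\mu_g$ as new. That a least squares loop can tune itself under a wrong model is the theme of Åström and Wittenmark [2]. For a recent use of least squares energy identities in linear feedback loops, see Liu [9]. We know of no earlier result on the behavior of $\hat\beta_n$ in (1.3) without a derivative.

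Section 2 collects preliminary estimates. The main new tool is in Sect. 3: whenever the cost grows much faster than the errors can explain, the fitted slope falls to about half the largest recent working slope, or lower. Theorem 2 is proved in Sect. 4. In Sects. 5 and 6 we prove Theorems 3 and 4, using the occupation measure method of averaging (cf. [5, 8]).

## 2. Some Estimates for the Recursion with Random Coefficients

From now on $\theta=0$, and (1.2) and (1.5) are in force. Relations between random variables hold a.s. unless stated otherwise. The letter $K$ denotes finite positive constants, which may depend on the sample path but not on the indices. "Predictable" refers to the $\sigma$-fields generated by $x_1,\varepsilon_1,\ldots,\varepsilon_n$.

We use the following consequences of Lemmas 1 and 3 of [7]. If $q_i$ is predictable and $Q_n=\sum_1^nq_i^2$, then

$$\sum_1^nq_i\varepsilon_i=o(Q_n)+O(1),\qquad\sum_1^nq_i^2\varepsilon_i^2=O((1+Q_n)^{3/2}).\tag{2.1}$$

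If $E|\varphi(\varepsilon_1)|<\infty$, then

$$\sum_1^n\varphi(\varepsilon_i)/i=\{E\varphi(\varepsilon_1)+o(1)\}\log n.\tag{2.2}$$

As in Sect. 5 of [7], let $b_n'$ be the predictable variable obtained from $b_n$ by replacing $\varepsilon_n$ with 0. Then $|b_n-b_n'|\le u_n|\varepsilon_n|$, where $u_n=|x_n-\bar x_n|/S_n$, and $u_n=0$ if $S_n=0$. Since $(x_n-\bar x_n)^2\le S_n-S_{n-1}$, we have $\sum u_n^2<\infty$. Hence $\sum u_n^2\varepsilon_n^2<\infty$ by (2.1), and $b_n-b_n'\to0$. Define

$$\xi_n=\varepsilon_n/b_n,\qquad w_1=0,\qquad w_{n+1}=-n^{-1}\sum_1^n\xi_i.$$

**Lemma 1.** (i) *For predictable $q_i$, $\sum_1^nq_i\xi_i=o(Q_n)+O(1)$.*

(ii) $\sum_1^n|\xi_i-\varepsilon_i/b_i'|=o(n^{1/2})$.

(iii) *$w_n=O(n^{-1/2}\log\log n)$ and $\sum_1^nw_i^2=O(\log n)$.*

*Proof.* We have $|\xi_i-\varepsilon_i/b_i'|\le b^{-2}|u_i\varepsilon_i||\varepsilon_i|$. The Schwarz inequality now gives (i) from (2.1), and (ii) from the strong law.

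Let $\varepsilon_i^*=\varepsilon_iI[\varepsilon_i^2\le i]$. Then $\varepsilon_i^*=\varepsilon_i$ for all large $i$, and $|E\varepsilon_i^*|\le\sigma^2i^{-1/2}$. Up to time $n$, the martingale $Y_k=\sum_1^k(\varepsilon_i^*-E\varepsilon_i^*)/b_i'$ has increments bounded by $2n^{1/2}/b$ and conditional variances bounded by $\sigma^2/b^2$. So $E\exp(\pm n^{-1/2}Y_n)$ is bounded in $n$. Doob's inequality along $n=2^j$ and the Borel–Cantelli lemma give $Y_n=O(n^{1/2}\log\log n)$. With (ii), this proves the first part of (iii).

For the second part, sum the identity

$$nw_{n+1}^2-(n-1)w_n^2=-\tfrac{n-1}n(w_n^2+2w_n\xi_n)+\xi_n^2/n$$

and apply (i) and (2.2). ∎

We next note that $x_n\to0$, by the argument of Blum [3]. By Lemma 1(iii) and partial summation, $r_n=\sum_{i\ge n}\xi_i/i$ exists and tends to 0. The sequence $v_n=x_n-r_n$ satisfies $v_{n+1}=v_n-M(x_n)/(nb_n)$. Fix $\delta>0$ and let $n$ be large. By (1.2), $|v_{n+1}|\le2\delta$ if $|v_n|<\delta$, and $|v_{n+1}|=|v_n|-|M(x_n)|/(nb_n)$ otherwise. Thus $v_n$ is bounded. It enters $(-\delta,\delta)$ infinitely often because $\sum1/n=\infty$, so eventually $|v_n|\le2\delta$.

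Put $a_n=M(x_n)/(b_nx_n)$, with $a_n=\underline\beta/b_n$ if $x_n=0$. Then

$$K^{-1}\le a_n\le K,\qquad\liminf a_nb_n\ge\underline\beta,\qquad x_{n+1}=x_n-(a_nx_n+\xi_n)/n.$$

Let $z_n=x_n-w_n$ and $e_n=(a_n-1)w_n$. Since $w_{n+1}=w_n-(w_n+\xi_n)/n$,

$$z_{n+1}=z_n-\frac{a_nz_n+e_n}n=\frac1n\sum_1^n(1-a_i)x_i.\tag{2.3}$$

In particular, with $A_n=n^{-1/2}\sum_1^n|x_i|$,

$$n^{1/2}|z_{n+1}|\le KA_n\le KC_n^{1/2}.\tag{2.4}$$

**Lemma 2.** *Let $X_n=n^{1/2}x_n$, and let $f$ have a bounded, uniformly continuous second derivative. Then*

$$f(X_{n+1})=\sum_1^n\frac1i\Big\{(\tfrac12-a_i)X_if'(X_i)+\frac{\sigma^2}{2b_i^2}f''(X_i)\Big\}+o(C_n+\log n).$$

*Proof.* We have

$$X_{i+1}-X_i=(\tfrac12-a_i)X_i/i-i^{-1/2}\xi_i+O(|X_i|i^{-2}+|\xi_i|i^{-3/2}),$$

and this tends to 0. Apply Taylor's formula, noting that $|f'(u)|\le K(1+|u|)$, $\sum_1^nX_i^2/i=C_n$ and $\sum_1^n\xi_i^2/i=O(\log n)$. Up to $o(C_n+\log n)$, the difference between $f(X_{n+1})$ and the sum in the lemma is

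$$-\sum_1^n\frac{f'(X_i)}{i^{1/2}}\xi_i+\sum_1^n\frac{f''(X_i)}{2ib_i^2}(\varepsilon_i^2-\sigma^2).$$

The first sum is negligible by Lemma 1(i). In the second we may replace $b_i$ by $b_i'$, by (2.2). Split $\varepsilon_i^2-\sigma^2$ into the centered versions of $\varepsilon_i^2I[|\varepsilon_i|\le R]$ and $\varepsilon_i^2I[|\varepsilon_i|>R]$. The first part gives an $L^2$-bounded martingale. By (2.2), the second contributes at most an arbitrarily small multiple of $\log n$ when $R$ is large. ∎

Only countably many functions $f$ will be used, so one exceptional null set suffices. For $f(u)=u^2$ we obtain

$$(n+1)x_{n+1}^2=\sum_1^n(1-2a_i)x_i^2+\sum_1^n\frac{\sigma^2}{ib_i^2}+o(C_n+\log n).\tag{2.5}$$

Let $P_n=\sum_1^nx_iM(x_i)$ and $h_n=P_n/C_n$.

**Lemma 3.** *For all large $n$, $\log n\le KC_n$ and $C_n\le KS_n$. Moreover,*

$$S_n\hat\beta_n=\sum_1^n(x_i-\bar x_n)M(x_i)+o(C_n),\tag{2.6}$$

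$$|\hat\beta_n-h_n|\le KA_n^2/C_n+o(1).\tag{2.7}$$

*Proof.* By (2.4) and Lemma 1(iii), the left side of (2.5) is at most $KC_n+o(\log n)$. Since $b_i\le B$, the first assertion follows.

Choose $k$ with $n/2\le k<n$ and $(x_{k+1}-\bar x_n)^2\le3S_n/n$. By (2.3),

$$k^{-1}\sum_1^ka_ix_i=\bar x_k-x_{k+1}+w_{k+1}.$$

Also $k^{-1}\sum_1^k|x_i-\bar x_n|\le(2S_n/n)^{1/2}$. Since $K^{-1}\le a_i\le K$, it follows that $|\bar x_n|\le K(S_n/n)^{1/2}+K|w_{k+1}|$. Therefore $C_n=S_n+n\bar x_n^2\le KS_n+o(\log n)$, which gives the second assertion.

Next, $\sum_1^nx_i\varepsilon_i=o(C_n)$ by (2.1). By the law of the iterated logarithm, $|\bar x_n\sum_1^n\varepsilon_i|\le K(C_n\log\log n)^{1/2}=o(C_n)$. This proves (2.6). Finally,

$$S_n(\hat\beta_n-h_n)=h_nn\bar x_n^2-\bar x_n\sum_1^nM(x_i)+o(C_n),$$

and the first two terms on the right are $O(A_n^2)$. ∎

Since $x_n\to0$ and $C_n\to\infty$, all limit points of $h_n$ lie in $[\underline\beta,\overline\beta]$.

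## 3. A Halving Inequality for $\hat\beta_n$ and Proof of Theorem 1

The fitted line does not pass through the root, so (1.5) alone does not confine $\hat\beta_n$ to $[\underline\beta,\overline\beta]$. We bound it by using the recursion that produced the levels.

**Lemma 4.** *As $n\to\infty$, uniformly in $1\le m<n$,*

$$\hat\beta_n\le\frac12\max_{m<i\le n}b_i+K\Big(\frac{C_m+\log n}{C_n}\Big)^{1/2}+o(1).$$

*Proof.* Write $\bar x=\bar x_n$, $\Gamma=\max_{m<i\le n}b_i$ and $D=\{C_n(C_m+\log n)\}^{1/2}$. By symmetry we may assume $\bar x\ge0$. We shall repeatedly use the Schwarz inequality together with

$$n\bar x^2\le C_n,\qquad\sum_1^nz_i^2\le KC_n,\qquad\sum_1^n(w_i^2+e_i^2)\le K\log n.$$

In (2.6) we have $M(x_i)=b_ia_ix_i$. The terms with $i\le m$ contribute $O(D)$. So does the replacement of $x_i$ by $z_i$ in the other terms.

Define $\psi(z)=0$ for $0\le z\le\bar x$, and $\psi(z)=z-\bar x$ otherwise. Then $z\psi(z)\ge0$ and $z\psi(z)\ge z(z-\bar x)$ for all $z$. Hence, by (2.3),

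$$\begin{aligned}S_n\hat\beta_n&\le\Gamma\sum_{m+1}^n\psi(z_i)a_iz_i+KD+o(C_n)\\&\le\Gamma\sum_{m+1}^ni\,\psi(z_i)(z_i-z_{i+1})+KD+o(C_n).\end{aligned}\tag{3.1}$$

Let $\Psi(z)=\int_0^z\psi$, so that $0\le\Psi(z)\le\frac12(z-\bar x)^2$. The function $\psi$ has Lipschitz constant 1 apart from a jump of size $\bar x$ at 0. With $d_i=|z_{i+1}-z_i|$, it follows that

$$\psi(z_i)(z_i-z_{i+1})\le\Psi(z_i)-\Psi(z_{i+1})+\tfrac12d_i^2+\bar x\,d_iI[z_iz_{i+1}\le0].\tag{3.2}$$

By (2.3), $\sum_1^nid_i^2\le K\sum_1^n(z_i^2+e_i^2)/i=o(C_n)$. If $z_iz_{i+1}\le0$, then $|z_i|\le d_i$. For $i\ge2\sup a_j$, (2.3) then gives $id_i\le2|e_i|$. So the last term of (3.2) contributes at most $K\bar x(1+\sum_1^n|e_i|)\le KD$ to (3.1).

Partial summation yields

$$\sum_{m+1}^ni\{\Psi(z_i)-\Psi(z_{i+1})\}\le m\Psi(z_{m+1})+\frac12\sum_1^n(z_i-\bar x)^2.$$

The last term is at most $\frac12S_n+KD$. By (2.4),

$$m\Psi(z_{m+1})\le\tfrac12mz_{m+1}^2+m\bar x|z_{m+1}|\le KD.$$

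We have shown that $S_n\hat\beta_n\le\frac12\Gamma S_n+KD+o(C_n)$. Divide by $S_n$ and use $C_n\le KS_n$. ∎

*Proof of Theorem 1.* The lower bound is in Lemma 3. For the upper bound, choose $r$ with $(3/4)^rB\le b$. Choose $\Lambda>1$ with $K(2/\Lambda)^{1/2}\le b/8$, where $K$ is the constant of Lemma 4.

Consider a large $n$ with $C_n>\Lambda^r\log n$; for other $n$ there is nothing to prove. For $0\le j\le r$, let $m_j$ be the last index $m$ with $C_m\le\Lambda^j\log n$. Then $m_j<n$, and $m_0\to\infty$ as $n\to\infty$. Put $\Gamma_j=\max_{m_j<i\le n}b_i$.

If $m_{j+1}<i\le n$, then $(C_{m_j}+\log i)/C_i\le2/\Lambda$. Lemma 4 gives $\hat\beta_i\le\frac12\Gamma_j+\frac14b$. Hence $\Gamma_{j+1}\le b\vee\frac34\Gamma_j$, and therefore $\Gamma_r=b$.

Thus $b_i=b$ for $m<i\le n$, where $m=m_r$. Since $b<2\underline\beta$, there is a fixed $\delta>0$ such that $2a_i-1\ge\delta$ for these $i$. Subtracting (2.5) at $m$ from (2.5) at $n$, and using (2.4) and Lemma 1(iii), we get

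$$\delta(C_n-C_m)\le(m+1)x_{m+1}^2+K\log n+o(C_n)\le K(C_m+\log n)+o(C_n).$$

As $C_m\le\Lambda^r\log n$, this gives $C_n\le K\log n$. ∎

## 4. The Relation Between Slope and Cost and Proof of Theorem 2

Theorem 2 rests on two lemmas, the first of which is needed again in Sect. 5.

**Lemma 5.** *Let $b<2\underline\beta$. On the event $[\limsup h_n<2\underline\beta]$, (1.6) holds and $\hat\beta_n-h_n\to0$.*

*Proof.* Choose $g$ and $a$ with $b\vee\limsup h_n<g<2\underline\beta$ and $\frac12<a<\underline\beta/g$. By (2.7) and Lemma 3 there is $\eta>0$ such that, for all large $n$,

$$A_n^2\le\eta\log n\ \Longrightarrow\ b_n\le g.\tag{4.1}$$

Hardy's inequality and Theorem 1 give $\sum_1^nA_i^2/i\le4C_n\le K\log n$. So there are arbitrarily large $m$ with $A_m\le K$. Take such an $m$.

Suppose that $n\ge m$ and that $b_i\le g$ for $m<i\le n$. This is vacuous for $n=m$. For these $i$ we have $a_i\ge a$, so by (2.3) and Lemma 1(iii),

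$$|z_{i+1}|\le(1-a/i)|z_i|+Ki^{-3/2}\log\log i.$$

Also $m^{1/2}|z_{m+1}|\le K$ by (2.4). Since $a>\frac12$, induction on $i$ gives $|z_i|\le Ki^{-1/2}\log\log i$ for $m<i\le n+1$, with $K$ independent of $m$ and $n$. The same bound holds for $|x_i|$, and so $A_{n+1}\le K\log\log(n+1)$. If $m$ was chosen large enough, (4.1) yields $b_{n+1}\le g$.

By induction on $n$, these bounds hold for all $n\ge m$. This proves (1.6), and the last assertion follows from (2.7). ∎

**Lemma 6.** *Let $b\le\underline\beta\le\overline\beta\le B$. On the event where (1.6) holds,*

$$\hat\beta_n-h_n\to0,\qquad S_n\sim C_n,\qquad P_n^2/C_n\sim\sigma^2\log n.$$

*Proof.* Since $n\bar x_n^2\le A_n^2=o(\log n)$, the first two assertions follow from Lemma 3. Hence also $b_n-h_n\to0$. In the following sums we omit the initial indices for which $C_{i-1}=0$. By (2.5), (1.6) and Theorem 1,

$$R_n:=\sum_{i\le n}\Big\{x_i^2-\frac{2x_iM(x_i)}{h_i}+\frac{\sigma^2}{ih_i^2}\Big\}=o(\log n).$$

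We have $h_i-h_{i-1}=O(x_i^2/C_i)$, and so

$$\begin{aligned}\frac{P_i^2}{C_i}-\frac{P_{i-1}^2}{C_{i-1}}&=2h_ix_iM(x_i)-h_i^2x_i^2+o(x_i^2)\\&=\frac{\sigma^2}i-h_i^2(R_i-R_{i-1})+o(x_i^2).\end{aligned}$$

By partial summation,

$$\sum_{i\le n}h_i^2(R_i-R_{i-1})=h_n^2R_n+\sum_{i\le n}o(\log i)\,\frac{x_i^2}{C_i}=o(\log n).$$

Summing the increments of $P_i^2/C_i$ completes the proof. ∎

*Proof of Theorem 2.* Since $\limsup h_n\le\overline\beta$, part (i) follows from Lemmas 5 and 6.

For (ii), let $\rho_k=e^{-k!}$. Put $M(x)=\overline\beta x$ if $\rho_k<|x|\le\rho_{k-1}$ for some even $k\ge2$, and $M(x)=\underline\beta x$ otherwise. Suppose that (1.6) holds on a sample path for which the preceding results are valid.

Let $k\to\infty$ through even values, and put $T=2\cdot k!$ and $m=[e^T]$. Let $n\ge m$ with $\log n=O(T)$. Each of the following groups of terms contributes $o(T)$ to $C_n$:

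- Terms with $|x_i|>\rho_{k-1}$. They have $i\le\rho_{k-1}^{-3}$ by (1.6), so Theorem 1 applies.
- Terms with $i\le m$ and $|x_i|\le\rho_k$. They contribute at most 1.
- Terms with $i>m$ and $|x_i|>\rho_k$. By (1.6) they have $i\le Te^T$ and contribute $O((\log T)^3)$.
- Terms with $|x_i|\le\rho_{k+1}$. They contribute at most $n\rho_{k+1}^2\to0$.

Consequently

$$P_n=\overline\beta C_m+\underline\beta(C_n-C_m)+o(T).\tag{4.2}$$

Taking $n=m$, Lemma 6 gives $\overline\beta^{\,2}C_m\sim\sigma^2T$. Fix $\eta>0$ and choose $n>m$ with $C_n\sim(1+\eta)C_m$. This is possible since $x_i\to0$, and $\log n=O(T)$ by Lemma 3. Then

$$P_n^2/C_n\sim\sigma^2T\,(1+\eta\underline\beta/\overline\beta)^2/(1+\eta).$$

For small $\eta$ the factor multiplying $\sigma^2T$ is less than 1, because $\overline\beta>2\underline\beta$. This contradicts Lemma 6. ∎

*Remark.* For the same $M$ with $\underline\beta<\overline\beta<2\underline\beta$, (1.6) does hold. Relation (4.2) at $n=m$, and its analogue for odd $k$, then show that both $\overline\beta$ and $\underline\beta$ are limit points of $\hat\beta_n$. Thus (1.7) can hold although the slope estimate does not converge.

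## 5. Behavior at a Kink and Proof of Theorem 3

Assume (1.8), so that $\underline\beta=\beta_1$ and $\overline\beta=\beta_2$. Let $M_0(u)=\beta_1u$ for $u<0$ and $M_0(u)=\beta_2u$ for $u\ge0$. Then $M(x)=M_0(x)+o(|x|)$ as $x\to0$.

The negative and positive half-lines contribute $V_j(g)=\tau_j^3/(\tau_1+\tau_2)$, $j=1,2$, to the second moment $V(g)$. Define

$$G(g)=\frac{\beta_1V_1(g)+\beta_2V_2(g)}{V(g)},\qquad0<g<2\beta_1.$$

**Lemma 7.** *We have $-\frac3{16}\le G'\le0$, with $G'<0$ if $\beta_1<\beta_2$, and*

$$g\{2G(g)-g\}V(g)=\sigma^2.\tag{5.1}$$

*The equation $G(\lambda)=\lambda$ is equivalent to (1.9) and has exactly one root. This root lies in $[\beta_1,\beta_2]$ and satisfies $V(\lambda)=\sigma^2/\lambda^2$.*

*Proof.* Identity (5.1) follows from $g(2\beta_j-g)\tau_j^2=\sigma^2$. The equation $G(\lambda)=\lambda$ says that $\sum_j(\beta_j-\lambda)\tau_j^3=0$, which is (1.9). If $\beta_1=\beta_2$, then $G$ is constant and the rest is clear.

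Otherwise put $\Delta=\beta_2-\beta_1$ and

$$\rho=\frac{\tau_2}{\tau_1}=\Big(\frac{2\beta_1-g}{2\beta_2-g}\Big)^{1/2}\in(0,1).$$

Then $G=\beta_1+\Delta\rho^3/(1+\rho^3)$ and $d\rho/dg=-(1-\rho^2)^2/(4\Delta\rho)$. Hence

$$G'=-\frac34\,\frac{\rho(1-\rho)^2}{(1-\rho+\rho^2)^2}=-\frac34\,q(1-q),\qquad q=\frac{\rho}{1-\rho+\rho^2}\in(0,1).$$

This gives the bounds on $G'$. Since $\beta_1\le G\le\beta_2$ and $G(g)\to\beta_1$ as $g\uparrow2\beta_1$, there is exactly one fixed point. The formula for $V(\lambda)$ follows from (5.1). ∎

Write $C_n^{(1)}$ and $C_n^{(2)}$ for the contributions of the negative and the positive levels to $C_n$. The next lemma is applied to one sample path at a time.

**Lemma 8.** *Let $T\to\infty$ along a sequence, and put $n(t)=[e^{tT}]$ for $0\le t\le1$. Suppose that $C_{n(1)}=O(T)$. Suppose also that there is a Borel function $g(t)$ such that, for all but countably many $t\in(0,1)$, $b_i\to g(t)$ whenever $(\log i)/T\to t$.*

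*Then $g(t)<2\beta_1$ for almost every $t$. For $0\le t'<t\le1$ and $j=1,2$,*

$$\liminf\frac{C^{(j)}_{n(t)}-C^{(j)}_{n(t')}}T\ge\int_{t'}^tV_j(g(s))\,ds.\tag{5.2}$$

*If $\limsup b_n<2\beta_j$, then for this $j$ the limit exists and equality holds.*

*Proof.* Let $\nu_T$ place mass $1/(iT)$ at the point $((\log i)/T,X_i)$ for each $i\le n(1)$. Its first marginal tends to Lebesgue measure on $[0,1]$. Its second marginal has second moment $C_{n(1)}/T=O(1)$. So the family is tight, and each limit point has the form $dt\,\nu_t(du)$. For almost every $t$, $\nu_t$ is a probability law with finite second moment.

Let

$$L_gf(u)=\Big(\frac u2-\frac{M_0(u)}g\Big)f'(u)+\frac{\sigma^2}{2g^2}f''(u).$$

Apply Lemma 2 at $n(t)$ and $n(t')$ to a countable dense family of $C^2$ functions with compact support, and divide by $T$. Since $a_iX_i=\{M_0(X_i)+o(|X_i|)\}/b_i$, we obtain in the limit

$$\int_{t'}^t\!\int L_{g(s)}f\,d\nu_s\,ds=0.$$

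Hence, for almost every $t$, $\int L_{g(t)}f\,d\nu_t=0$ for all such $f$. With $g=g(t)$, this means that $\nu_t$ has a $C^1$ density $p$ satisfying

$$\frac{\sigma^2}{2g^2}\,p'(u)-\Big(\frac u2-\frac{M_0(u)}g\Big)p(u)=\text{const}.$$

Both $p(u)$ and $up(u)$ are integrable, so the constant is 0. Thus $p(u)$ equals $p(0)\exp\{-g(2\beta_j-g)u^2/2\sigma^2\}$ on the corresponding half-line. This forces $g<2\beta_1$ and $\nu_t=\mu_g$. The limit of $\nu_T$ is therefore unique, and (5.2) follows by lower semicontinuity.

For equality we need uniform integrability. Take $j=2$; the other case is symmetric. For an integer $R\ge1$, let $f\in C^2$ vanish on $(-\infty,R]$, with $f''(u)=(u-R)\wedge1$ for $u>R$. Then $f\ge0$ and $f'\ge0$, and $f'(u)\ge u/2$ for $u\ge2R+2$. By hypothesis there is $\delta>0$ such that $a_i\ge\frac12+\delta$ for all large $i$ with $x_i>0$. Lemma 2 at $n=n(1)$ gives

$$\frac\delta2\sum_1^n\frac{X_i^2}iI[X_i\ge2R+2]\le\frac{\sigma^2}{2b^2}\sum_1^n\frac{I[X_i>R]}i+o(T)\le\frac{KT}{R^2}+o(T).$$

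Letting $R\to\infty$ completes the proof. ∎

*Proof of Theorem 3.* Since $b\le\lambda<2\beta_1$, Theorem 1 applies. By (2.6) and the Schwarz inequality,

$$S_n\hat\beta_n=\sum_1^n(x_i-\bar x_n)\{M_0(x_i)-M_0(\bar x_n)\}+o(C_n)\le\beta_2S_n+o(C_n).$$

Hence $\limsup b_n\le\beta_2$.

Take any sequence of integers $n_k\to\infty$ and let $T=\log n_k$. By Helly's theorem we may pass to a subsequence along which $C^{(j)}_{n(t)}/T\to c_j(t)$ for every $t\in[0,1]$ and $j=1,2$. Put $c=c_1+c_2$. Theorem 1 gives $t/K\le c(t)\le Kt$.

Let $t\in(0,1)$ be a continuity point of $c$, and let $(\log i)/T\to t$. For $l=n(t-\eta)$ we have

$$A_i\le(lC_l/i)^{1/2}+(C_i-C_l)^{1/2}.$$

Since $l/i\to0$ and $\eta>0$ is arbitrary, $A_i^2=o(T)$. By (2.7),

$$\hat\beta_i\to h(t):=\frac{\beta_1c_1(t)+\beta_2c_2(t)}{c(t)}.$$

So Lemma 8 applies with $g(t)=b\vee(h(t)\wedge B)$, and equality holds in (5.2) for $j=2$. In particular $c_2$ is continuous. Define

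$$F(t)=(\beta_2-\lambda)c_2(t)-(\lambda-\beta_1)c_1(t).$$

Then $F(0)=0$ and $F(t)=c(t)\{h(t)-\lambda\}$ for $t>0$. By Lemma 8, for $t'<t$,

$$F(t)-F(t')\le\int_{t'}^tV(g(s))\{G(g(s))-\lambda\}\,ds.\tag{5.3}$$

The integrand is integrable, since $\int_0^1V(g(s))\,ds\le c(1)$. For almost every $s$ with $F(s)>0$ we have $\lambda\le g(s)<2\beta_1$, and then the integrand is nonpositive by Lemma 7.

Suppose that $F(t)>0$ for some $t$. Let $t_0=\sup\{s\le t:F(s)\le0\}$, and let $t'\to t_0$ in (5.3) through points $t'\le t_0$ with $F(t')\le0$. This gives $F(t)\le0$, a contradiction. Hence $F\le0$.

In particular $h(1)\le\lambda$. Now $h(1)$ is the limit of $h_{n_k}$ along the subsequence, and $n_k$ was arbitrary. Thus $\limsup h_n\le\lambda<2\beta_1$. By Lemma 5, $\hat\beta_n-h_n\to0$ and $\limsup b_n\le\lambda$.

Equality therefore holds in (5.2) for $j=1$ as well, and hence in (5.3). Since $g(s)\le\lambda$, the integrand is nonnegative, so $F\ge0$. We conclude that $F\equiv0$, $g\equiv\lambda$ and $c(1)=V(\lambda)$. As $n_k$ was arbitrary, this proves the two almost sure assertions.

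It remains to find the limit law. Choose $\frac12<a<\beta_1/\lambda$. Iterating (2.3) gives

$$|z_{n+1}|\le Kn^{-a}\Big(1+\sum_1^ni^{a-1}|w_i|\Big).$$

By Lemma 1(ii), $|w_{i+1}|\le i^{-1}|\sum_1^i\varepsilon_l/b_l'|+Ki^{-1/2}$, and the first term has expectation at most $\sigma i^{-1/2}/b$. Hence $X_n=O_P(1)$.

Fix $0<\delta<1$. For $\delta\le u\le1$ put

$$\chi_n(u)=n^{1/2}x_{[nu]+1},\qquad Z_n(u)=n^{1/2}\sum_{n\delta<i\le nu}\xi_i/i.$$

By Lemma 1(ii), Doob's inequality and $b_i'\to\lambda$, replacing $\xi_i$ by $\varepsilon_i/\lambda$ changes $Z_n$ by a uniform $o_P(1)$. By Donsker's theorem, $Z_n$ converges weakly to $Z(u)=(\sigma/\lambda)\int_\delta^uv^{-1}dW(v)$, where $W$ is Brownian motion. Gronwall's inequality gives $\sup|\chi_n|=O_P(1)$, and then, uniformly in $u$,

$$\chi_n(u)=\chi_n(\delta)-\int_\delta^u\frac{M_0(\chi_n(v))}{\lambda v}\,dv-Z_n(u)+o_P(1).\tag{5.4}$$

Let $\tilde\chi_n$ solve (5.4) without the $o_P(1)$ term, starting from $\delta^{-1/2}U$. Here $U$ has law $\mu_\lambda$ and is independent of the data. The solution depends continuously on the driving path. When that path is $Z$, the process $e^{t/2}\tilde\chi(e^t)$ is the stationary diffusion with generator $L_\lambda$. Thus $\tilde\chi_n(1)\xrightarrow{\mathfrak L}\mu_\lambda$.

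All chords of $M_0$ have slope at least $\beta_1$, so

$$|\chi_n(1)-\tilde\chi_n(1)|\le\delta^{\beta_1/\lambda-1/2}\,|\delta^{1/2}\chi_n(\delta)-U|+o_P(1).$$

The exponent of $\delta$ is positive and $\{X_n\}$ is tight. Letting $n\to\infty$ and then $\delta\to0$ proves the assertion. ∎

## 6. Comparison with Fixed Working Slopes and Proof of Theorem 4

*Proof of Theorem 4.* (i) Evaluate $\rho=\tau_2/\tau_1\in(0,1]$ at $g=\lambda$. By Lemma 7,

$$\frac{\sigma^2}{\lambda^2}=V(\lambda)=\frac{\sigma^2(1-\rho+\rho^2)}{\lambda(2\beta_1-\lambda)},\qquad\text{so that}\qquad\lambda=\frac{2\beta_1}{2-\rho+\rho^2}.$$

The denominator lies in $[\frac74,2]$, and it equals $\frac74$ only for $\rho=\frac12$. In that case $2\beta_2-\lambda=4(2\beta_1-\lambda)$, which gives $\beta_2=\frac{16}7\beta_1$. Conversely, for this $\beta_2$ the value $\lambda=\frac87\beta_1$ solves (1.9). Finally, $\rho\to0$ as $\beta_2\to\infty$, and hence $\lambda\to\beta_1$.

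(ii) A fixed working slope is the case $b=B=g$ of (1.3). If $g<2\beta_1$, then $C_n=O(\log n)$ by Theorem 1, and Lemma 8 gives $C_n/\log n\to V(g)$. If $g\ge2\beta_1$, Lemma 8 shows that $C_n/\log n$ has no bounded subsequence.

By (5.1), $\sigma^2/V(g)=g\{2G(g)-g\}$. For $g\ge\lambda$ we have $G(g)\le\lambda$, so this is at most $\lambda^2$. For $g<\lambda$, Lemma 7 gives $G(g)\le\lambda+\frac3{16}(\lambda-g)$, and therefore

$$\frac{\sigma^2}{V(g)}\le\frac{g(19\lambda-11g)}8\le\frac{361}{352}\lambda^2.$$

Since $\sigma^2/V(\lambda)=\lambda^2$, this proves (1.10). The derivative of $\sigma^2/V(g)$ at $g=\lambda$ is $2\lambda G'(\lambda)$. It is negative when $\beta_1<\beta_2$, so $\lambda$ is then not a minimizer of $V$. ∎
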